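# Beyond Spanning Trees: Delay-Optimal Inter-Plane Model Aggregation on Satellite Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**—In decentralized satellite learning, RelaySum gives every orbit plane, in every round, the sum of exactly one model update from each plane, while each link carries one model per direction. It runs on a spanning tree, and Yang et al. choose the tree of minimum diameter to reduce the age of the oldest update. We ask whether a tree is the best way to provide this service at this bandwidth, and show that it is not. On a ring of $N$ planes, every spanning tree has delay $N-1$. We construct a feedback relay with the same link load and delay $\lceil 2N/3\rceil-1$. We then prove that no protocol, linear or not, does better, even with any bandwidth increase below 50%. There are exactly two exceptions, $N=5$ and $N=8$, where one more round can be saved. The gain requires coding, since protocols that only add and forward have delay at least $N-2$. More generally, for every integer $B$ and suitable ring sizes, feedback attains with $B$ models per link a delay for which forwarding needs $2B$.

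**Index Terms**—Decentralized satellite learning, RelaySum, minimum diameter spanning tree, network coding, aggregation delay.

## I. Introduction

A satellite constellation can train a model on board by exchanging updates between its orbit planes. Inter-plane links are scarce, so an aggregation scheme should send little in each round while keeping the updates fresh. Yang et al. [1] meet these demands with RelaySum [2]. Each link of a spanning tree carries one model per direction per round, and each plane obtains exactly one update from every plane. The oldest of these updates has age equal to the diameter of the tree. Since this quantity enters their convergence bound, they extract a minimum diameter spanning tree from the inter-plane connectivity graph.

This step optimizes over trees, and it leaves open whether a tree should be used at all. The basic test case is a Walker Delta constellation in which each plane is linked only to its two neighbors. Its connectivity graph is a ring of $N$ planes, with diameter $\lfloor N/2\rfloor$. Every spanning tree discards one link and has diameter $N-1$. *How much of this factor of two can be recovered by using the discarded link, without adding load to any other link?*

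Existing work falls into three groups, and to our knowledge none answers this question. The first computes a single sum in few rounds [3], [4]. On a ring, $\lfloor N/2\rfloor$ rounds suffice [3], but starting a new instance in every round multiplies the load by $\lfloor N/2\rfloor$. The second maximizes the rate of repeated sums without a deadline. For rings, Zhou and Sun [5] place this rate between $N/(N-1)$ and $2$, and their schemes share time among spanning trees. The third uses cycles at low load but gives up exactness, as in loopy relaying [6] and dynamic average consensus [7]. Separately, coding is known to help under deadlines for unicast traffic [8], [9].

In this paper we determine the optimal delay for every ring. Several of our tools are classical. Accumulating differences between neighboring estimates comes from dynamic average consensus [7], and running a recursion in modular arithmetic is familiar from digital filter design [10]. Transfer matrices in a delay variable and cut-set counting come from network coding [11], [12]. Our contributions are the following.

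- We design an exact relay with the link load of RelaySum for any graph that splits into pairwise adjacent clusters. On a ring its delay is $\lceil 2N/3\rceil-1$.
- We prove a matching lower bound for arbitrary encoding functions and every load below $3/2$, and we settle the two exceptional rings.
- We extend the construction to every integer load and show that forwarding needs twice the load to match it.

Section II gives the model and Section III the relays. Section IV proves optimality, and Section V treats larger loads. Section VI compares the delays, and Section VII concludes. The lower bound is proved in the appendices.

## II. System Model

We first describe the communication model and then define the class of schemes to be compared.

### A. Inter-Plane Communication

The orbit planes are the vertices of a connected graph $\mathcal G$ with error-free links. In round $t\ge0$, plane $j$ obtains a new quantized update $p_j^t\in\mathbb F_q^d$. Here $q\ge5$ is a prime, which in practice is taken large enough that a sum of $N$ updates does not wrap around. Quantities with a negative time index are zero.

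In round $t$, a plane knows its own updates up to round $t$ and the messages sent to it up to round $t-1$. From these it computes an output $y_i^t$ and one message for each neighbor. The computations are arbitrary deterministic functions and may vary with time. A protocol has **load** $B$ if every message takes at most $q^{Bd}$ values.

### B. Exact Relays

**Definition 1** (Exact Relay). A protocol is an *exact relay* if there are integers $h_{ij}\ge0$, called ages, such that for all update sequences

$$y_i^t=\sum_{j}p_j^{\,t-h_{ij}}\qquad\text{for all } i \text{ and } t. \tag{1}$$

Its **delay** is $\Delta=\max_{i,j}h_{ij}$.

Up to normalization, (1) is the aggregation rule of [1], [2], with the ages left free. RelaySum is an exact relay of load 1. Its delay is the tree diameter, written $\tilde\tau$ in [1].

Let $\Delta^*(N,B)$ be the least delay of an exact relay of load $B$ on the ring of $N\ge3$ planes. Information moves one hop per round, so for $B\ge1$

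$$\lfloor N/2\rfloor\le\Delta^*(N,B)\le N-1. \tag{2}$$

## III. Algorithm Design

We first give a relay of load 1 for clustered graphs. We then give a variant for rings that covers larger loads and the two exceptional sizes.

### A. Feedback Relay

Split the planes into $m\ge2$ clusters $\mathcal V_1,\dots,\mathcal V_m$, with positive integers $n_1,\dots,n_m$, such that:

1. $\mathcal V_a$ is spanned by a tree of diameter at most $n_a-1$.
2. Any two clusters $\mathcal V_a,\mathcal V_c$ are joined by a link. We fix one and call its ends the gateways $\gamma(a,c)\in\mathcal V_a$ and $\gamma(c,a)\in\mathcal V_c$.
3. $|n_a-n_c|\le1$ for all $a,c$.

Inside a cluster we use pipelined tree summation. Suppose each plane $j\in\mathcal V_a$ supplies a value $v_j^t$ in round $t$. For a tree link from $i$ to $k$, let $e$ be the largest distance from $i$ to a plane on its own side of the link. In round $t+e$, plane $i$ sends the sum of the $v_j^t$ over that side. This has load 1, and every plane of the cluster knows $Y_a^t=\sum_{j\in\mathcal V_a}v_j^t$ by round $t+n_a-1$.

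The tree links are now full, so updates from other clusters must travel inside the values $v_j^t$. As a result, a gateway does not see the sum $P_a^t=\sum_{j\in\mathcal V_a}p_j^t$ of its own cluster separately. Algorithm 1 avoids the need for it: the planes of each cluster hold additive shares $g_{j,c}^t$ of every other cluster's sum.

> **Algorithm 1: Feedback Relay** (plane $j\in\mathcal V_a$, round $t$)
>
> 1. For each $c\ne a$, put $s=t-n_c$ and compute
> $$g_{j,c}^{s}=g_{j,c}^{s-n_c}+p_j^{s}-p_j^{s-n_a}+\mathbf 1[j=\gamma(a,c)]\,(Y_c^{s}-Y_a^{s}).$$
> 2. Supply $v_j^t=p_j^t+\sum_{c\ne a}g_{j,c}^{t-n_c}$ to the tree summation.
> 3. Output $Y_a^{t-n_a+1}$. For each $c$ with $j=\gamma(a,c)$, send this value to $\gamma(c,a)$.

**Theorem 1** (*Exactness of the Feedback Relay*). Algorithm 1 is an exact relay of load 1 and delay $\max_{a\neq c}(n_a+n_c)-1$. In particular, $\Delta^*(N,1)\le\lceil 2N/3\rceil-1$.

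*Proof.* Step 1 is causal. The gateway receives $Y_c^s$ in round $s+n_c=t$, and it knows $Y_a^s$ by round $s+n_a-1\le t$. Each directed link carries at most one vector per round.

We show by induction on $t$ that

$$\sum_{j\in\mathcal V_a}g_{j,c}^t=P_c^t\qquad(c\ne a). \tag{3}$$

If (3) holds before time $t$, then Step 2 gives, for every $a$,

$$Y_a^t=P_a^t+\sum_{c\ne a}P_c^{t-n_c}. \tag{4}$$

Hence $Y_c^t-Y_a^t=(P_c^t-P_c^{t-n_c})-(P_a^t-P_a^{t-n_a})$. Summing the recursion of Step 1 over $\mathcal V_a$ yields

$$\sum_{j\in\mathcal V_a}g_{j,c}^t=P_c^{t-n_c}+P_a^t-P_a^{t-n_a}+Y_c^t-Y_a^t=P_c^t .$$

So (3) and (4) always hold. By Step 3, the ages at a plane of $\mathcal V_a$ are $n_a-1$ for its own cluster and $n_a+n_c-1$ for $\mathcal V_c$.

On a ring, take three arcs whose sizes $n_a$ differ by at most one. The two largest contain $\lceil 2N/3\rceil$ planes in total. ∎

**Remark 1.** Algorithm 1 needs exact arithmetic. With three clusters and all $n_a=n$, an error in the shares makes the differences between the output errors grow by a factor $-2$ every $n$ rounds. The algorithm should therefore be run modulo $q$, where no rounding occurs and the word length stays fixed.

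### B. Windowed Relay

Let $B\ge1$ be an integer, let $\ell$ divide $N$, and let $\varepsilon\in\{0,1\}$. Put $n=B\ell$ and cut the ring into consecutive arcs $\mathcal V_a$ of $\ell$ planes. The *window* of $\mathcal V_a$ is this arc extended by $n-\ell+\varepsilon$ planes on each side. We assume that it does not overlap itself. Let $W_a^t$ be the sum of the round-$t$ updates in the window, and let $\Sigma^t$ be their sum over the ring.

**Lemma 1** (*Windowed Relay*). Suppose that $W_{a-B}+W_{a+B}=\Sigma+\kappa P_a$ holds identically for some integer $\kappa$. Then $\Delta^*(N,B)\le 2n-1+\varepsilon$.

*Proof.* Let $D$ denote a delay of $n$ rounds, and define $Y_a=W_a+D(\Sigma-W_a)$. Then $Y_{a-B}+Y_{a+B}=(1+D)\Sigma+\kappa(1-D)P_a$, so

$$(1+D)Y_a=(1-D^2)W_a-\kappa D(1-D)P_a+D\,(Y_{a-B}+Y_{a+B}). \tag{5}$$

We show by induction that all planes of $\mathcal V_a$ can know $Y_a^t$ in round $t+n-1+\varepsilon$.

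The last plane of $\mathcal V_{a-B}$ knows $Y_{a-B}^{t-n}$ in round $t-1+\varepsilon$. If $\varepsilon=1$, it is the first plane of the window. If $\varepsilon=0$, it passes the value to that plane in one round. The other end is symmetric. Thus the right side of (5) at time $t$ is a sum of terms that planes of the window hold in round $t$.

A running sum of these terms travels clockwise from the first plane of the window to the last plane of $\mathcal V_a$, which takes $n-1+\varepsilon$ rounds. Another travels counterclockwise in the same way. Each plane of $\mathcal V_a$ adds the two incoming sums to its own term and subtracts $Y_a^{t-n}$, obtaining $Y_a^t$.

The clockwise traffic for $\mathcal V_a$ occupies the $n$ links from the last plane of $\mathcal V_{a-B}$ to the last plane of $\mathcal V_a$. The load is therefore $n/\ell=B$. The ages are $n-1+\varepsilon$ inside the window and $2n-1+\varepsilon$ outside it. ∎

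Counting how often the two windows cover each plane verifies the hypothesis in the following cases.

**Table I. Instances of Lemma 1**

| $N$ | Load | Arc size | $\varepsilon$ | $\kappa$ | Delay |
|---|---|---|---|---|---|
| $(4B-1)\ell$ | $B$ | $\ell$ | 0 | $-1$ | $2B\ell-1$ |
| 5 | 1 | 1 | 1 | 1 | 2 |
| 8 | 1 | 2 | 1 | 0 | 4 |

## IV. Theoretical Analysis

We now show that these relays are optimal at load 1. We suppose that a faster relay exists and derive incompatible conditions on its ages.

### A. Preliminaries

**Assumption 1** (A Faster Relay). $N=7$ or $N\ge9$, and the ring carries an exact relay with load $B<3/2$ and delay at most $\lceil 2N/3\rceil-2$.

Put $u=\lfloor N/3\rfloor+1$ and $w=N-2u$. Under Assumption 1,

$$N=2u+w,\qquad h_{ij}<u+w,\qquad 1\le w<u,\qquad w\ge3\ \text{ if }u=w+1. \tag{6}$$

Label the planes clockwise by integers, read modulo $N$, and write arcs as integer intervals. A *cut* $(S,R)$ splits the ring into an arc $S$ of sources and an arc $R$ of receivers. It is *regular* if both arcs have at least $w+1$ planes, that is, if $w+1\le|S|\le2u-1$.

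Let $\mathbf M=[z^{h_{ij}}]$, a matrix over the field $\mathbb F_q(z)$. Its submatrix with rows $R$ and columns $S$ is $\mathbf M[R,S]$. In terms of generating series, (1) reads $y(z)=\mathbf M\,p(z)$.

### B. Optimality Analysis

Lemmas 2–5 are stated under Assumption 1. The first shows that the bandwidth bounds the rank of a cut from above, while the deadline bounds it from below.

**Lemma 2** (*Rank of a Cut*). (a) For every cut, $\operatorname{rank}\mathbf M[R,S]\le2$. (b) If $S$ and $R$ are disjoint adjacent arcs with $|S|,|R|\ge w+1$ and $|S|+|R|\ge N-1$, then $\operatorname{rank}\mathbf M[R,S]=2$.

Appendix B gives the proof. This lemma lets us compare planes without fixing a cut. For integers $j,j'$ in the source interval of a regular cut, write $j\sim_s j'$ if their columns in $\mathbf M[R,S]$ are proportional. For $i,i'$ in the receiver interval, write $i\sim_r i'$ if their rows are proportional.

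**Lemma 3** (*Independence of the Cut*). Neither relation depends on the regular cut whose interval contains the two integers. Hence both are equivalence relations on every interval of at most $2u-1$ integers.

Appendix C gives the proof. Next, planes at distance about $N/3$ cannot be equivalent.

**Lemma 4** (*Separation*). For every $j$ and each $\delta\in\{w,w+1\}$, we have $j\not\sim_s j+\delta$ and $j\not\sim_r j+\delta$.

Appendix D gives the proof. The last lemma uses the requirement that each output contains exactly one update from each plane.

**Lemma 5** (*Few Classes on One Side*). No regular cut has both three pairwise inequivalent sources and three pairwise inequivalent receivers.

Appendix E gives the proof. Lemma 4 produces a cut that Lemma 5 forbids, which leads to our main result.

**Theorem 2** (*Optimal Delay on a Ring*). For every $N\ge3$ and $1\le B<3/2$,

$$\Delta^*(N,B)=\begin{cases}\lceil 2N/3\rceil-2,& N\in\{5,8\},\\ \lceil 2N/3\rceil-1,&\text{otherwise.}\end{cases}$$

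Appendix F gives the proof.

**Remark 2.** The lower bound allows nonlinear and time-varying encoders, unlimited memory, and coding across model coordinates. What it takes from RelaySum is the service (1): every update is counted, with a fixed age for each pair of planes. It does not cover schemes that skip updates or blend several updates of one plane.

## V. System Optimization

A designer can also lower the delay by paying for more bandwidth. We compare what this buys with and without feedback.

Call a time-invariant exact relay a *forwarding relay* of load $B$ if it meets three conditions. Each directed link carries at most $B$ streams. Every stream and every output is a sum of delayed copies of the plane's own updates and incoming streams. Finally, nothing cancels, meaning that (1) holds over the integers. This class contains RelaySum and schemes that serve different planes by different trees.

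**Proposition 1.** A forwarding relay on the ring satisfies $B\,(2\Delta+2-N)\ge\Delta$.

*Proof.* This is clear if $\Delta\ge N-1$. Otherwise put $r=N-1-\Delta\ge1$ and $\omega=\Delta-r+1=2\Delta+2-N$.

A *route* is a chain of summands leading from an update to a stream or an output. Its *displacement* is its number of clockwise hops minus its number of counterclockwise hops. Since nothing cancels, a route to an output has at most $\Delta$ hops. Discard streams that lie on no such route. The *origin* of a stream or output is the starting plane of a route to it with maximum displacement. This plane is unique.

The route from $i-r$ to the output of $i$ has displacement $r$, because $N-r>\Delta$. So the maximum displacement $x_i$ at this output lies in $[r,\Delta]$. A route attaining $x_i$ uses at least $x_i$ distinct clockwise links. All its streams have the same origin as the output, since otherwise an initial part could be replaced by one of larger displacement.

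Suppose that $g\ge1$ outputs share an origin. Their values $x_i$ are distinct, so $g\le\omega$ and the largest is at least $r+g-1\ge g\Delta/\omega$. Thus at least $g\Delta/\omega$ clockwise streams have this origin. Summing over origins gives $NB\ge N\Delta/\omega$. ∎

At load 1 this gives $\Delta\ge N-2$, so forwarding saves at most one round over the tree. For $N=(4B-1)\ell$, Proposition 1 and Table I give

$$\text{forwarding: }\ \Delta\ge\frac{B}{2B-1}(N-2),\qquad\text{feedback: }\ \Delta=\frac{2B}{4B-1}N-1 .$$

To reach the latter delay, forwarding needs load at least $2B-1/\ell$. For $\ell\ge2$ it therefore needs $2B$ streams, twice as many as feedback.

## VI. Numerical Comparison

Table II evaluates Theorem 2 at load 1. For $N=5$, $6$ and $8$, the optimal relay meets the diameter of the ring.

**Table II. Delay in Rounds**

| Planes $N$ | 5 | 6 | 7 | 8 | 9 | 12 | 24 | 72 |
|---|---|---|---|---|---|---|---|---|
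| RelaySum on the best tree | 4 | 5 | 6 | 7 | 8 | 11 | 23 | 71 |
| Optimal exact relay | 2 | 3 | 4 | 4 | 5 | 7 | 15 | 47 |
| Diameter of the ring | 2 | 3 | 3 | 4 | 4 | 6 | 12 | 36 |

The comparison concerns the maximum age, which is the objective optimized in [1]. The mean age under Algorithm 1 is about $5N/9$, against about $N/3$ for RelaySum on a chain. The other constants in the convergence bound of [1] also depend on the ages, so we make no claim about training speed.

## VII. Conclusion

A minimum diameter spanning tree does not minimize the delay of exact inter-plane aggregation. On a ring, at the bandwidth of RelaySum, the optimum is about $2N/3$, and we determined it exactly for every $N$. Reaching it requires cancellation, which on suitable rings also halves the load that forwarding needs at higher bandwidths. The optimum for loads of $3/2$ and above remains open, as does the existence of a relay that beats the tree by a constant factor and tolerates rounding errors.

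## Appendix A: Two Facts About Cuts

Fix a cut with $S=[s_0,s_1]$ and $R=[s_1+1,s_0+N-1]$. Set all updates in $R$ to zero, and set those in $S$ to zero from round $T$ on. All outputs then vanish from round $T+N$ on.

For $0\le t<T+N$, let $\alpha^t$ be the message that $s_1$ sends clockwise, and let $\beta^t$ be the message that $s_0$ sends counterclockwise. Each of the streams $\alpha,\beta$ takes at most $q^{Bd(T+N)}$ values. We always let $T\to\infty$ at the end of an argument.

For $i\in R$ and $t<T+N$, induction on $t$ shows that $y_i^t$ is a function of

$$\alpha^{\le t-(i-s_1)}\qquad\text{and}\qquad\beta^{\le t-(s_0+N-i)} .$$

We call these the *$\alpha$-view* and the *$\beta$-view* of $y_i^t$. In particular, $(\alpha,\beta)$ determines all outputs in $R$.

**Fact 1.** Let $j\in S$ satisfy $j-s_0\le N/2$ and $s_1-j\le N/2$, and put $k=t-h_{ij}$. If $i-j\ge u+w$, the $\alpha$-view of $y_i^t$ does not depend on $p_j^{\ge k}$. If $i-j\le u$, the $\beta$-view does not depend on $p_j^{\ge k}$.

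*Proof.* The ring distances from $j$ to $s_1$ and $s_0$ are $s_1-j$ and $j-s_0$. So the $\alpha$-view depends on updates of $j$ only up to round $t-(i-j)$, and the $\beta$-view only up to round $t-N+(i-j)$. In the respective cases, this round is at most $t-(u+w)<k$. ∎

**Fact 2.** Let $S=[0,\delta]$ with $w\le\delta\le u$, and let $i=u+w$. Put $X^k=p_0^{k-h_{i0}}$ and $V^k=p_\delta^{k-h_{i\delta}}$. Suppose two executions agree on $\alpha$, on $X^{<k}$ and $V^{<k}$, and on all updates outside $\{0,\delta\}$. Then they agree on $V^k$.

*Proof.* We may assume $k<T+N$. Denote the executions by $(X_1,V_1)$ and $(X_2,V_2)$, and consider the hybrid execution $(X_2,V_1)$.

By Fact 1 for source $0$, the $\alpha$-view of $y_i^k$ in the hybrid equals that in the first execution, and hence that in the second. By Fact 1 for source $\delta$, its $\beta$-view also equals that in the second execution. So the hybrid and the second execution produce the same $y_i^k$. By (1), $V_1^k=V_2^k$. ∎

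Rotating or reflecting the ring preserves Assumption 1, so we may choose the labels freely below.

## Appendix B: Proof of Lemma 2

(a) Suppose three columns are independent. Give these three planes arbitrary updates in rounds $0,\dots,T-1$, and set all other updates to zero. The outputs in $R$ determine the three sequences, and therefore so does $(\alpha,\beta)$. Thus $3T\le2B(T+N)$, which contradicts $B<3/2$.

(b) We first show that for $w\le\delta\le u-1$,

$$\mathbf M[\{\delta+1,\;u+w\},\{0,\;\delta\}]\ \text{ is nonsingular.} \tag{7}$$

Use the cut and notation of Fact 2, with nonzero updates only at $0$ and $\delta$. If the matrix is singular, there is an integer $c$ with $y_{\delta+1}^{k+c}=X^k+V^k$ for all $k$. Since $\delta+1\le u$, Fact 1 shows that the $\beta$-view of this output is determined by $X^{<k}$ and $V^{<k}$.

Hence $\alpha$, $X^{<k}$ and $V^{<k}$ determine $X^k+V^k$. By Fact 2 they also determine $V^k$. By induction, $\alpha$ alone determines both sequences. Then $2T\le B(T+N)$, a contradiction. This proves (7).

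Now take $S,R$ as in the lemma, with $R$ directly following $S$ clockwise. Put $\delta=\min(|S|,u)-1$ and give the last plane of $S$ the label $\delta$. Then $w\le\delta\le u-1$ and $0\in S$.

The rows in (7) lie in $R$ provided that $|R|\ge u+w-\delta$. If $\delta=u-1$, this is the hypothesis $|R|\ge w+1$. Otherwise it follows from $|S|+|R|\ge N-1\ge u+w+1$. The rank is thus at least 2, and by (a) it equals 2. ∎

## Appendix C: Proof of Lemma 3

Let $(S,R)$ and $(S',R')$ be regular cuts, where $S'$ is $S$ with one endpoint removed. By Lemma 2, both $\mathbf M[R,S']$ and $\mathbf M[R',S']$ have rank 2. They therefore have the same row space, and hence the same linear relations among their columns. So the two cuts agree on $\sim_s$ within $S'$.

Any two regular source intervals containing $j$ and $j'$ are linked by such steps. To see this, extend both to length $2u-1$ and slide one to the other through intervals of length $2u-2\ge w+1$.

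Exchanging rows and columns gives the statement for $\sim_r$. ∎

## Appendix D: Proof of Lemma 4

Both cuts used below are regular, since $w+1\le\delta+1\le 2u-1$. They have rank 2 by Lemma 2.

*Sources.* Take $S=[0,\delta]$ and suppose that columns $0$ and $\delta$ are proportional. Choose a column $j$ independent of them, and give arbitrary updates to $0$, $\delta$ and $j$ only.

The pair $(\alpha,\beta)$ determines the outputs in $R$. By independence it determines the sequence $p_j$, and then every sum $X^k+V^k$. By Fact 2 and induction on $k$, it determines $X$ and $V$ separately. Thus $3T\le2B(T+N)$, a contradiction.

*Receivers.* Take $R=[u,u+\delta]$, so that $s_1=u-1$ and $s_0=\delta+1-u-w\le0$. Plane $0$ lies in $S$, within distance $u-1<N/2$ of both ends. Suppose that rows $u$ and $u+\delta$ are proportional. Then these two receivers output the same sequence up to a shift:

$$Z^k:=y_u^{\,k+h_{u,0}}=y_{u+\delta}^{\,k+h_{u+\delta,0}},\qquad 0\le k<T .$$

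Here $Z^k$ is $p_0^k$ plus updates of other planes.

Let the updates in $S$ be independent and uniform in rounds $0,\dots,T-1$. Reindex the streams as $A^k=\alpha^{k-1+s_1}$ and $C^k=\beta^{k-1-s_0}$, treating all variables outside their ranges as constants. Then $(A^{\le k},C^{\le k},Z^{<k})$ does not depend on $p_0^k$. With entropy $\mathsf H$ in base $q$, this gives

$$\mathsf H(Z^k\mid A^{\le k},C^{\le k},Z^{<k})=d,\qquad 0\le k<T. \tag{8}$$

Since all ages are below $u+w$, the $\beta$-view of $Z^k$ at plane $u$ lies within $C^{\le k}$. Likewise, its $\alpha$-view at plane $u+\delta$ lies within $A^{\le k}$. Hence $Z^{<k}$ is a function of $(A,C^{<k})$, and also of $(A^{<k},C)$. Put

$$E_A=\sum_k\mathsf H(A^k\mid A^{<k},C^{<k},Z^{<k}),\qquad E_C=\sum_k\mathsf H(C^k\mid A^{\le k},C^{<k},Z^{<k}).$$

The chain rule, applied in three different orders, gives

$$\begin{aligned}
\mathsf H(A,C)&=\mathsf H(A)+\sum_k\mathsf H(C^k\mid A,C^{<k})\le\mathsf H(A)+E_C,\\
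\mathsf H(A,C)&=\mathsf H(C)+\sum_k\mathsf H(A^k\mid A^{<k},C)\le\mathsf H(C)+E_A,\\
\mathsf H(A,C)&=\mathsf H(A,C,Z)=E_A+E_C+dT,
\end{aligned}$$

where the last line uses (8). Adding the first two lines and subtracting the third yields

$$\mathsf H(A,C)+dT\le\mathsf H(A)+\mathsf H(C)\le2Bd(T+N).$$

The cut has two independent columns. Given all other updates, $(A,C)$ determines the updates of these two planes, so $\mathsf H(A,C)\ge2dT$. Again $3T\le2B(T+N)$, a contradiction. ∎

## Appendix E: Proof of Lemma 5

Suppose such sources and receivers exist, and let $\mathbf Q$ be the $3\times3$ submatrix they define. The cut has rank 2, so $\mathbf Q$ is singular. The chosen rows span the row space of the cut, and the chosen columns span its column space. Hence no two columns and no two rows of $\mathbf Q$ are proportional.

The determinant of $\mathbf Q$ is the sum of three powers of $z$, from the even permutations, minus three powers of $z$, from the odd ones. Its coefficients lie in $[-3,3]$ and $q\ge5$. Since it vanishes, the even and odd permutations can be matched in three pairs with equal monomials.

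An even and an odd permutation share exactly one cell. Their monomials are equal exactly when the cofactor of that cell vanishes. Each cell lies on just one even and one odd permutation. We thus obtain three distinct cells with zero cofactor, no two of which lie on a common permutation.

Any two of these cells therefore share a row or a column, which forces all three into one row or one column. The other two rows, or the other two columns, are then proportional. This is a contradiction. ∎

## Appendix F: Proof of Theorem 2

The upper bounds follow from Theorem 1 and Table I. For $N\in\{3,4,5,6,8\}$, the stated value is $\lfloor N/2\rfloor$, which is optimal by (2). It remains to refute Assumption 1.

Call $j$ a *source break* if $j\not\sim_s j+1$, and define *receiver breaks* likewise. By Lemmas 3 and 4, both kinds have two properties:

1. Any $w$ consecutive integers contain a break.
2. If $j$ is a break, then each of the triples $\{j,j+1,j+w+1\}$ and $\{j-w,j,j+1\}$ is pairwise inequivalent.

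Rotate the ring so that $0$ is a source break. The regular cut $S=[0,w+1]$, $R=[w+2,N-1]$ has three inequivalent sources. By Lemma 5, neither triple of a receiver break fits inside $R$. Hence there is no receiver break in

$$[w+2,\;2u-2]\ \cup\ [2w+2,\;N-2]. \tag{9}$$

If $u\ge w+2$, the first interval has at least $w$ elements, contradicting property 1.

Otherwise $u=w+1$, $N=3w+2$ and $w\ge3$. The cut $S=[-w,1]$, $R=[2,2w+1]$ also has three inequivalent sources, which excludes receiver breaks in $[2,w]$. Combine this with (9), read modulo $N$. For every source break $j$, there is then no receiver break in

$$j+[-w,-2],\qquad j+[2,w],\qquad j+[w+2,2w]. \tag{10}$$

Each of these intervals has $w-1$ elements. By property 1, both $j-1$ and $j+w+1$ are receiver breaks.

Now take a source break $j\in[1,w]$. The receiver break $j+w+1$ lies in $[w+2,2w+1]$, so (10) for the source break $0$ forces $j=w$. But then $w-1$ is a receiver break in $[2,w]$, which (10) also forbids. This contradiction completes the proof. ∎
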